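\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On root-$N$ estimation in regression models for non-Gaussian random fields on a fixed sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression models whose errors are a non-linear function $G$ of an isotropic Gaussian random field observed on one sphere of fixed radius. For standard regressors the variance of every linear unbiased estimator is then bounded away from zero, and with Gaussian errors no consistent estimator exists. We show that non-Gaussianity removes this obstruction. From $N$ grid points in an arbitrarily small patch, the parameters of a linear or non-linear regression, other than an intercept, can be estimated with error $O_P(N^{-1/2}\log N)$ on the two-dimensional sphere and $O_P(N^{-1/2})$ in higher dimensions. The covariance function is completely unknown. Only continuity of the realizations is required. The function $G$ can be any unknown non-affine polynomial or, more generally, an unknown non-affine member of countably many analytic parametric families. The same rates hold on flat surfaces. The exponent $1/2$ cannot be improved in general.
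\end{abstract}

\noindent\textbf{AMS classification:} 62M40, 62J02, 62G20, 60G60.

\section{Introduction}

Separating a trend from a correlated random background is a basic problem of spatial statistics. In cosmology and the earth sciences it has to be solved with one realization on one sphere. The resolution of the observations can be improved, but the sphere cannot be enlarged. The large-scale part of the background then looks like a trend, and averaging does not remove it. In studies of the cosmic microwave background this effect is called cosmic variance, see \cite{MP}.

The statistical theory of regression for isotropic random fields goes back to \cite{Yad}, see also \cite{IL}. Anh, Olenko and Vaskovych \cite{AOV} studied the model
\[
\xi(x)=ah(x)+G(\eta(x))
\]
on a sphere of radius $r$ in $\R^d$. Here $\eta$ is a Gaussian field whose covariance decays like $\|x\|^{-\alpha}$, and $G$ has Hermite rank $\kappa$. For $\kappa\alpha<d-1$ and $r\to\infty$ they found the limit law of the least squares estimator (LSE), whose error is of order $r^{-\kappa\alpha/2}$ up to a slowly varying factor. They proposed non-linear regression and other surfaces as further problems.

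This article asks how accurately the regression parameter can be estimated when $r$ does not grow. The known answers are negative for smooth regressors. With Gaussian errors, consistent estimation is impossible if $h$ belongs to the Cameron--Martin space of the errors, see \cite{Stein,Yad}. Recent fixed-domain results accordingly require the regressor to be sufficiently rough \cite{DS,Huang}. It is shown in \cite{Huang} that the same restriction applies to non-Gaussian series with independent identically distributed coefficients of finite Fisher information. Errors of the form $G(\eta)$ are widely used \cite{DKS}, and a general asymptotic theory for their covariance parameters is available on increasing domains \cite{BBFK}.

We show that such errors behave in the opposite way. If $G$ is not affine, the parameter of an arbitrarily smooth regression function can be estimated on a fixed patch at essentially the rate for independent observations. The estimator uses no information about the covariance function or the Hermite rank. The result covers non-linear regression, and it also holds on flat patches such as a face of a cube.

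The reason is that the small-scale fluctuations of $G(\eta)$ near $x$ have amplitude proportional to $|G'(\eta(x))|$. The background modulates this amplitude and the trend does not. Such modulation is familiar in cosmology \cite{EKC}. The classical way to measure local amplitude is by quadratic variations \cite{Bax}. They were applied to transformed Gaussian fields in \cite{CW} and to deformed isotropic fields in \cite{AC}. These methods need a power-type irregularity of the covariance at the origin. They do not apply to analytic fields, including the Cauchy and Bessel fields mentioned in \cite{AOV}.

We replace quadratic variation by the logarithm of a marginal likelihood. Theorem~\ref{th2} shows that this statistic recovers local averages of $\log|G'(\eta)|$, up to deterministic constants, at a nearly parametric rate for \emph{every} continuous non-constant isotropic Gaussian field. Its basis is Theorem~\ref{th1}: on a grid of $N$ points, every isotropic covariance is described well enough by $O(\sqrt N)$ numbers with $O(\log N)$ digits each. We are not aware of an earlier fixed-domain rate of convergence that holds over all these covariance functions.

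Several tools are borrowed. The concentration of an arbitrary Gaussian log-density was used in \cite{CP}, and comparing a mixture with the true density is standard in minimum description length theory \cite{BC}. We also use Maurey's sampling argument \cite{Pis}, eigenvalue bounds by diagonal dominance in the manner of \cite{Ing}, and the localized kernels of \cite{NPW}. The inversion step combines a dimension count similar to that in \cite{Son} with the Noetherian argument behind Bernstein inequalities for analytic families \cite{FY}.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} introduces the model and the estimator and states the results, which are proved in Section~\ref{sec4}. Section~\ref{sec5} gives examples, and Section~\ref{sec6} discusses limitations and open problems.

\section{Definitions}\label{sec2}

Throughout, $d\ge3$ and $n=d-1$. Rescaling preserves isotropy, so we work with the unit sphere $S\subset\R^d$. Its normalized surface measure is $d\omega$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between matrices refer to their quadratic forms. Positive constants $C,c$ do not depend on the sample size $N$ and may change from line to line.

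The density of the law $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, and $\KL(\Sigma,\Sigma')=\int\phi_\Sigma\log(\phi_\Sigma/\phi_{\Sigma'})$. We say that $X_N=O_P(\eps_N)$ on an event $\Omega_0$ if $\mathbf 1_{\Omega_0}X_N/\eps_N$ is bounded in probability. This property passes to countable unions of events.

A mean-square continuous homogeneous isotropic field on $\R^d$ with unit variance has the covariance function
\[
B(t)=\int_{[0,\infty)}Y_d(\lambda t)\,\Phi(d\lambda),\qquad Y_d(\|x\|)=\int_Se^{i\langle\omega,x\rangle}d\omega,
\]
where $\Phi$ is a probability measure. One has $|Y_d'|\le1$ and $|Y_d(z)|\le Cz^{-n/2}$.

Let $Z_\ell(x,y)$ be the reproducing kernel of the spherical harmonics of degree $\ell$ in $L_2(S,d\omega)$. It is positive semidefinite, and $Z_\ell(x,x)\asymp(1+\ell)^{n-1}$. With $\nu=(d-2)/2$, the addition theorem for Bessel functions gives, for $x,y\in S$,
\begin{equation}\label{add}
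Y_d(\lambda\|x-y\|)=\sum_{\ell\ge0}c_\ell(\lambda)Z_\ell(x,y),\qquad
c_\ell(\lambda)=\Gamma^2(d/2)(2/\lambda)^{2\nu}J^2_{\ell+\nu}(\lambda).
\end{equation}
These facts can be found in \cite{Yad}.

\begin{lemma}[\cite{NPW}]\label{needlet}
If $\chi$ is a smooth function supported in $[1/2,2]$, then for all integers $\lambda\ge1$ and $x,y\in S$
\[
\Big|\sum_\ell\chi(\ell/\lambda)Z_\ell(x,y)\Big|\le C\lambda^n(1+\lambda\|x-y\|)^{-d}.
\]
\end{lemma}

\begin{definition}
A \emph{patch} is a set $D=x([0,1]^n)$ of diameter at most $1/2$ of one of two kinds. For a \emph{spherical} patch, $t_1,\dots,t_n$ are affinely rescaled spherical coordinates on a closed coordinate box in $S$ that avoids the coordinate singularities, and $t_1$ is the longitude. For a \emph{flat} patch, $x(t)=(t/(2\sqrt n),0)$.
\end{definition}

Every $n$-dimensional cube in $\R^d$ becomes the flat patch after a rescaling and a rigid motion. For both kinds of patches the map $x(\cdot)$ is bi-Lipschitz, and shifts of $t_1$ are realized by isometries of $\R^d$.

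\begin{definition}
Let $L$ be a power of $2$ and $N=L^n$. The \emph{grid} is $P_N=\{x(i/L):i\in\{0,\dots,L-1\}^n\}$. Points of $\bigcup_NP_N$ are called \emph{dyadic}. A \emph{cell} $Q$ of level $k=k(Q)$ is the image of a dyadic cube $2^{-k}(i+[0,1)^n)\subset[0,1)^n$, and $x(2^{-k}i)$ is its \emph{corner}. A \emph{row} is a curve along which only $t_1$ varies. Two cells are \emph{aligned} if they differ by a shift of $t_1$.
\end{definition}

For a given $N$ only cells with $2^k\le L$ are used. Such a cell contains $M=2^{-nk}N$ grid points. We write $f_Q$ for the vector of the values of $f$ at these points and $[f]_Q$ for their average. For a matrix $\Sigma$ indexed by $P_N$, the corresponding submatrix is $\Sigma_Q$. The grid points of aligned cells form congruent sets. Comparison with the integer lattice gives, for $x\in P_N$,
\begin{equation}\label{sums}
\sum_{y\in P_N\setminus\{x\}}\|x-y\|^{-n}\le CN\log N,\qquad
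\sum_{y\in P_N\setminus\{x\}}\|x-y\|^{-d}\le CL^d.
\end{equation}
Finally, put $\bY(\lambda)=(Y_d(\lambda\|x-y\|))_{x,y\in P_N}$ and, for a spherical patch, $\bZ_\ell=(Z_\ell(x,y))_{x,y\in P_N}$.

\section{Model and results}\label{sec3}

We observe, at the points of $P_N$, one realization of the field
\begin{equation}\label{model}
\xi(x)=m(x,a)+\psi(x),\qquad\psi(x)=G(\eta(x)),\qquad x\in D.
\end{equation}
The function $m$ is known. The parameter $a\in\R^q$, the function $G$ and the covariance of $\eta$ are unknown. The patch is fixed and $N\to\infty$.

\begin{assumption}\label{a1}
The field $\eta(x)$, $x\in\R^d$, is Gaussian, homogeneous and isotropic, with zero mean, unit variance and continuous realizations, and $B\not\equiv1$.
\end{assumption}

The field may be rough or analytic, and short-range or long-range dependent. A spectral density need not exist.

\begin{assumption}\label{a2}
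A finite or countable list of families $\{G_\gamma:\gamma\in\R^{p_i}\}$, $i=1,2,\dots$, is given, and in each of them $G_\gamma(u)$ is real-analytic in $(\gamma,u)\in\R^{p_i}\times\R$. The function $G=G_{\gamma_0}$ belongs to one of these families and is not affine.
\end{assumption}

The main example is the list of all polynomials, which contains functions of every Hermite rank. Let $\cG$ be the disjoint union of the spaces $\R^{p_i}$, and let $\cG_j$ be its compact subset where $i\le j$ and $\|\gamma\|\le j$.

\begin{assumption}\label{a3}
The functions $m(x,b)$ and $\nabla_bm(x,b)$ are continuous on $D\times\R^q$. For $b\ne a$ and $\beta\in\R^q\setminus\{0\}$, neither $m(\cdot,b)-m(\cdot,a)$ nor $\langle\beta,\nabla_bm(\cdot,a)\rangle$ is constant on any cell.
\end{assumption}

These are the usual identifiability and rank conditions, taken modulo constants. They hold for $m(x,a)=\sum a_ih_i(x)$ if $1,h_1,\dots,h_q$ are real-analytic and linearly independent on $D$.

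\begin{rem}\label{neg}
We recall the classical obstruction. Let $m(x,a)=ah(x)$, where $h$ is a finite sum of spherical harmonics, and let $\Phi$ have a density. Suppose that $\psi$ has zero mean and finite positive variance. Its covariance is a combination of the powers $B^k$, $k\ge1$, with non-negative coefficients, so $\psi$ has a spectral density too. By \eqref{add}, every $Z_\ell$ enters its covariance on $S$ with a positive coefficient. Hence the kernel $C\,\E\psi(x)\psi(y)-h(x)h(y)$ is positive semidefinite for some $C$. Every linear unbiased estimator of $a$ therefore has variance at least $1/C$, even if the whole sphere is observed. If $G$ is affine, the Cameron--Martin theorem shows that the laws of $\xi$ for different $a$ are equivalent, so no estimator is consistent.

An intercept has to be excluded for a similar reason. The laws of $\eta$ and $\eta+\beta$ on $S$ are equivalent. If $G$ is a non-constant centred polynomial, then $G(\cdot+\beta)$ is another centred polynomial plus a constant, which is non-zero for all but finitely many $\beta$.
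\end{rem}

Put
\[
\eps_N=\begin{cases}N^{-1/2}\log N,&d=3,\\N^{-1/2},&d\ge4,\end{cases}
\qquad R_N=N\eps_N,\qquad K=\lceil AN^{2/(d+1)}\rceil,
\]
where $A$ is a sufficiently large integer that depends only on the patch. Note that $K\ge AL$ and $K\log N\le CR_N$. Let $\Pi_N$ be the law of the random matrix
\begin{equation}\label{prior}
\Sigma'=w_0I+\sum_{j=1}^{3AK}w_j\bY(\lambda_j)+\sum_{\ell=0}^{5K}w'_\ell\bZ_\ell,
\end{equation}
where the logarithms of all $w_j,w_\ell',\lambda_j$ are independent and uniform on $[-N-1,N]$. For a flat patch the last sum is omitted. The first result says that this one distribution approximates every isotropic covariance.

\begin{theorem}\label{th1}
Let Assumption~{\rm\ref{a1}} hold, and let $\Sigma$ be the covariance matrix of $\eta$ on $P_N$. There is a constant $C$ such that, for all large $N$, some matrix $\Sigma^\circ$ satisfies
\begin{gather}
\Sigma\ge e^{-CR_N}I,\qquad\Sigma^\circ\ge e^{-CR_N}I,\qquad\KL(\Sigma,\Sigma^\circ)\le CR_N,\label{ap1}\\
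\Pi_N\big\{\Sigma':(1-C/N)\Sigma^\circ\le\Sigma'\le(1+C/N)\Sigma^\circ\big\}\ge e^{-CR_N}.\label{ap2}
\end{gather}
\end{theorem}

Fix a probability measure $\pi$ on $\R^q\times\cG$ with a positive continuous density on each component. For a cell $Q$ with grid points $x_1,\dots,x_M$ and for $y\in\R^M$ define
\begin{equation}\label{mix}
p_Q(y)=\iint\sum_u\frac{\phi_{\Sigma'_Q}(u)}{\prod_{i=1}^M|G_\gamma'(u_i)|}\,\pi(db,d\gamma)\,\Pi_N(d\Sigma').
\end{equation}
The sum is over all $u\in\R^M$ such that $m(x_i,b)+G_\gamma(u_i)=y_i$ and $G'_\gamma(u_i)\ne0$ for every $i$. By a change of variables, $\int p_Q\le1$. Our basic statistic is
\[
T_Q=-M^{-1}\log p_Q(\xi_Q).
\]
Put $v_0(x)=\log|G'(\eta(x))|$. A cell is called \emph{regular} if $G'(\eta)$ does not vanish on its closure.

\begin{theorem}\label{th2}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold. There are deterministic numbers $e_{N,Q}$, equal for aligned cells, such that for every cell $Q_1$
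\[
W_N(Q_1):=\max_{Q\subset Q_1}8^{-nk(Q)}\big|T_Q-e_{N,Q}-[v_0]_Q\big|=O_P(\eps_N)
\]
on the event that $Q_1$ is regular.
\end{theorem}

The numbers $e_{N,Q}$ are unknown, but they cancel when aligned cells are compared. The estimator looks for parameters that explain the resulting differences.

\begin{definition}\label{est}
A \emph{candidate of order} $j$ consists of $b\in\R^q$ with $\|b\|\le j$, a point $\gamma\in\cG_j$, a cell $Q_0$ of level at most $j$, and a closed interval $\cJ\subset[-j,j]$ on which $|G_\gamma'|\ge1/j$. It is required that for every $x\in Q_0\cap P_N$ the equation
\[
G_\gamma(u(x))=\xi(x)-m(x,b)
\]
has a solution $u(x)\in\cJ$, which is then unique. Put $v(x)=\log|G'_\gamma(u(x))|$. The candidate is \emph{accepted at order} $j$ if
\begin{equation}\label{acc}
\big|T_Q-T_{Q'}-[v]_Q+[v]_{Q'}\big|\le j\,8^{nk(Q)}\eps_N\qquad\text{for all aligned }Q,Q'\subset Q_0.
\end{equation}
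Take the least $j\le\log_2L$ at which a candidate is accepted. The values of $b$ accepted at this order form a compact set. Let $\hat a_N$ be its lexicographically smallest point. If there is no such $j$, put $\hat a_N=0$.
\end{definition}

The following theorem is the main result of the article.

\begin{theorem}\label{th3}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold on a spherical or flat patch. Then, as $N\to\infty$,
\[
\|\hat a_N-a\|=\begin{cases}O_P(N^{-1/2}\log N),&d=3,\\O_P(N^{-1/2}),&d\ge4.\end{cases}
\]
\end{theorem}

The implied constants depend on the true model. The next result shows that no rate faster than $N^{-1/2}$ can be guaranteed, even locally in $a$ and with $G$ and $B$ known.

\begin{theorem}\label{th4}
Let $m(x,a)=ah(x)$ with $h\in C^\infty(\R^d)$, and let $B(t)=(1+t)^{-\alpha}$, $\alpha>0$. Let $G$ be a smooth bijection of $\R$ with $G'>0$, such that $1/G'$ and $(1/G')'$ are square integrable under the standard normal law, for example $G(u)=u+u^3$. There is $c>0$ such that, for any $N$ distinct observation points in $D$, any estimator $\tilde a$ and any $a\in\R$,
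\[
\max_{b\in\{a,\,a+2cN^{-1/2}\}}P_b\big(|\tilde a-b|\ge cN^{-1/2}\big)\ge1/4.
\]
\end{theorem}

\section{Proofs of the results from Section~\ref{sec3}}\label{sec4}

We begin with eigenvalue bounds for frequencies above the resolution of the grid.

\begin{lemma}\label{ingham}
If $A$ is large enough, then $\bY(\lambda)\ge cI$ for all $\lambda\ge AL$. For a spherical patch also $\sum_{\ell=2K}^{4K}\bZ_\ell\ge I$.
\end{lemma}

\begin{proof}
Let $\omega_0$ be a point of $D$ if the patch is spherical, and a unit normal if it is flat. Take a smooth function $0\le\chi\le1$ on $S$, not identically zero, supported in $\|\omega-\omega_0\|\le1/4$. For distinct $x,y\in D$ and $e=(x-y)/\|x-y\|$ we have $|\langle\omega,e\rangle|\le3/4$ on the support of $\chi$. In the spherical case this holds because $e$ is orthogonal to $(x+y)/2$, which is within $1/2$ of $\omega_0$.

Thus the gradient of $\omega\mapsto\langle\omega,e\rangle$ on $S$ is bounded away from zero on that support. Integrating by parts $d$ times gives
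\[
\Big|\int_S\chi(\omega)e^{i\lambda\langle\omega,x-y\rangle}d\omega\Big|\le C(\lambda\|x-y\|)^{-d}.
\]
The Hermitian matrix of these integrals is dominated by $\bY(\lambda)$. Its diagonal entries equal $\int\chi\,d\omega$. By \eqref{sums}, the absolute values of the other entries in each row sum to at most $CA^{-d}$. The first claim follows from Gershgorin's theorem.

For the second claim take a non-zero smooth $0\le\chi\le1$ supported in $[1,2]$. The matrix $\sum_\ell\chi(\ell/(2K))\bZ_\ell$ has diagonal entries at least $cK^n$. By Lemma~\ref{needlet} and \eqref{sums}, its off-diagonal absolute row sums are at most $CK^nA^{-d}$. So it dominates $I$ when $A$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Write
\[
\Sigma=\Sigma_\lo+wH,\qquad\Sigma_\lo=\int_{[0,K]}\bY(\lambda)\,\Phi(d\lambda),\qquad w=\Phi((K,\infty)),
\]
where $H=\E\bY(\Lambda)$ and $\Lambda$ has the law $\Phi$ conditioned on $(K,\infty)$. Since $B\not\equiv1$, some fixed compact interval $\Lambda_0\subset(0,\infty)$ has $\Phi(\Lambda_0)>0$. For large $N$ it lies in $[0,K]$, and $K<N$.

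\emph{Step 1. High frequencies.} If $w=0$, put $\Sigma^\circ=\Sigma$. Let $w>0$. The decay of $Y_d$ and \eqref{sums} give
\begin{equation}\label{frob}
\|\bY(\lambda)-I\|_F^2\le C\lambda^{-n}N^2\log N.
\end{equation}
For independent copies $\Lambda_1,\dots,\Lambda_K$ of $\Lambda$ it follows that
\[
\E\Big\|\frac1K\sum_{j=1}^K\bY(\Lambda_j)-H\Big\|_F^2\le\frac1K\,\E\|\bY(\Lambda)-I\|_F^2\le CK^{-d}N^2\log N\le CK\log N.
\]
Fix a realization that satisfies this bound, and put $H^\circ=K^{-1}\sum_j\bY(\min(\Lambda_j,N))$. By \eqref{frob}, the truncation at $N$ changes each term by at most $C\sqrt{\log N}$ in the Frobenius norm. Hence $\|H-H^\circ\|_F^2\le CK\log N$.

Let $\Sigma^\circ=\Sigma_\lo+wH^\circ$. By Lemma~\ref{ingham}, both $\Sigma$ and $\Sigma^\circ$ dominate $cwI$. Therefore
\[
\KL(\Sigma,\Sigma^\circ)+\KL(\Sigma^\circ,\Sigma)
=\tfrac12\operatorname{tr}\big[(\Sigma^\circ)^{-1}(\Sigma-\Sigma^\circ)\Sigma^{-1}(\Sigma-\Sigma^\circ)\big]
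\le\frac{\|H-H^\circ\|_F^2}{2c^2}\le CR_N.
\]
The factor $w$, which can be extremely small, has cancelled.

In the next two steps we show that
\begin{equation}\label{low}
\Sigma_\lo\ge e^{-CK\log N}I,
\end{equation}
which completes the proof of \eqref{ap1}. We also approximate $\Sigma_\lo$ within a factor $1+O(1/N)$ by a sum of $O(K)$ terms of \eqref{prior}.

\emph{Step 2. Low frequencies on a spherical patch.} By \eqref{add}, $\Sigma_\lo=\sum_\ell\sigma_\ell\bZ_\ell$ with $\sigma_\ell=\int_{[0,K]}c_\ell\,d\Phi\in[0,1]$. Let $0<\lambda\le K$ and $\mu\ge2K$. The ratios $\rho_\mu=J_{\mu+1}(\lambda)/J_\mu(\lambda)$ are positive, tend to zero as $\mu\to\infty$, and satisfy
\[
\rho_\mu^{-1}+\rho_{\mu+1}=2(\mu+1)/\lambda\ge4.
\]
Backward induction gives $\rho_\mu\le1/2$. Thus $\sigma_{\ell+1}\le\sigma_\ell/4$ for $\ell\ge2K$, and Lemma~\ref{ingham} yields $\Sigma_\lo\ge\sigma_{4K}I$.

As $\mu\to\infty$, we have $J_\mu(\lambda)\sim(\lambda/2)^\mu/\Gamma(\mu+1)$ uniformly on $\Lambda_0$. Hence $\sigma_{4K}\ge e^{-CK\log K}$, which proves \eqref{low}. Moreover, for large $N$,
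\[
\Big\|\sum_{\ell>5K}\sigma_\ell\bZ_\ell\Big\|\le CN\sum_{\ell>5K}\ell^{n-1}4^{4K-\ell}\sigma_{4K}\le\sigma_{4K}/N.
\]
So $\sum_{\ell\le5K}\sigma_\ell\bZ_\ell$ lies between $(1-1/N)\Sigma_\lo$ and $\Sigma_\lo$.

\emph{Step 3. Low frequencies on a flat patch.} Regard $P_N$ as a subset of $\R^n$. For $z\in\R^{P_N}$ put $F(\zeta)=\sum_xz_xe^{i\langle\zeta,x\rangle}$, $\zeta\in\R^n$. For a function $f$ on $\R^n$ let
\[
|f|_\lambda=\sup_{\|\zeta\|\le\lambda}|f(\zeta)|,\qquad\|f\|_\lambda^2=\int_S|f(\lambda\omega')|^2d\omega,
\]
where $\omega'$ consists of the first $n$ coordinates of $\omega$. Then $z^\top\bY(\lambda)z=\|F\|_\lambda^2$.

Let $0<\lambda\le K$ and $\lambda'=\min(\lambda,L)$. The function $F$ is a polynomial of degree less than $L$ in each variable $\exp(i\zeta_s/(2L\sqrt n))$, with coefficients $z_x$. Interpolate it in each variable at $\zeta_s=j\lambda'/(L\sqrt n)$, $0\le j<L$. The denominator of the $j$th Lagrange polynomial has modulus at least
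\[
(c\lambda'/L^2)^{L-1}j!\,(L-1-j)!\ge(c\lambda'/L)^{L-1},
\]
and the coefficients of its numerator are at most $2^L$ in modulus. Thus $|z_x|\le(CL/\lambda')^{nL}|F|_\lambda$. Since $L\le K$ and $L/\lambda'\le K/\lambda$, there is $c_0\in(0,1)$, depending only on $d$, such that
\begin{equation}\label{lagr}
|F|_\lambda\ge N^{-1/2}(c_0\lambda/K)^{nK}\|z\|.
\end{equation}

Let $P$ be the Taylor polynomial of $F$ at zero of degree $AK-1$. If $A\ge\max(n,2e/c_0)$, then
\[
|F-P|_\lambda\le\sqrt N\,\|z\|\Big(\frac{e\lambda}{AK}\Big)^{AK}\le N2^{-K}|F|_\lambda.
\]
By Markov's inequality for polynomials on a ball, $\|\nabla P\|\le C(AK)^2\lambda^{-1}|P|_\lambda$ on $\|\zeta\|\le\lambda$. So $|P|\ge|P|_\lambda/2$ on a part of that ball of relative volume at least $N^{-C}$. The density of $\omega'$ is bounded below on the unit ball, and therefore $|P|_\lambda\le N^C\|P\|_\lambda$. These three bounds show that, for a large constant $C_1$,
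\begin{equation}\label{rel}
\|F\|_\lambda=(1+O(N^{-1}))\|P\|_\lambda,\qquad
\|P\|_{\tilde\lambda}=(1+O(N^{-1}))\|P\|_\lambda
\end{equation}
whenever $(1-N^{-C_1})\lambda\le\tilde\lambda\le\lambda$. The estimates are uniform in $z$ and $\lambda\in(0,K]$, and they are trivial for $\lambda=0$. We also get $\|F\|_\lambda\ge N^{-C}|F|_\lambda$, so \eqref{low} follows from \eqref{lagr} by integration over $\Lambda_0$.

Now $\|P\|_\lambda^2$ is a polynomial in $\lambda$ of degree less than $2AK$. By Carath\'eodory's theorem, some positive measure $\sum_jw_j^\circ\delta_{\lambda_j^\circ}$ with at most $2AK$ atoms in $[0,K]$ has the same moments of orders less than $2AK$ as the restriction of $\Phi$ to $[0,K]$. By \eqref{rel}, the matrix $\sum_jw_j^\circ\bY(\lambda_j^\circ)$ is within a factor $1+O(1/N)$ of $\Sigma_\lo$. This remains true if each $\lambda_j^\circ$ is multiplied by a number in $[1-N^{-C_1},1]$.

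\emph{Step 4. Prior mass.} Steps 1--3 provide target values in $[0,N]$ for the $O(K)$ parameters in \eqref{prior}, for which the matrix is within a factor $1+O(1/N)$ of $\Sigma^\circ$. Unused weights have target $0$ and unused frequencies have target $1$. Take $C_1\ge3$. Require a parameter with target $t$ to lie in $[(1-N^{-C_1})\bar t,\bar t\,]$, where $\bar t=\max(t,e^{-N})$. Each requirement has probability at least $N^{-C}$, so all of them hold with probability at least $e^{-CK\log N}$.

We check the effect of these changes, using $\|\bY(\lambda)-\bY(\tilde\lambda)\|\le N|\lambda-\tilde\lambda|$. Parameters with targets below $e^{-N}$ change the matrix by at most $N^Ce^{-N}$ in norm, which is negligible by \eqref{low}. The other weights change it by a factor $1+O(1/N)$. The high frequencies change it by at most $w/N$ in norm, and $\Sigma^\circ\ge cwI$. The low frequencies were treated in Step 3. This proves \eqref{ap2}.
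\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $e_{N,Q}=(2M)^{-1}\log\det(2\pi e\Sigma_Q)$. By homogeneity and isotropy these numbers coincide for aligned cells. It suffices to work on the event $\Omega_0=\{\eta(Q_1)\subset\cJ_0\}$, where $\cJ_0$ is a compact interval with rational endpoints on which $G'\ne0$. Countably many such events cover the event that $Q_1$ is regular.

For $Q\subset Q_1$ let $q_Q=\phi_{\Sigma_Q}(\eta_Q)/\prod_i|G'(\eta(x_i))|$. Then
\begin{equation}\label{aep}
-\log q_Q=Me_{N,Q}+M[v_0]_Q+\tfrac12\big(\eta_Q^\top\Sigma_Q^{-1}\eta_Q-M\big).
\end{equation}
The quadratic form has the $\chi^2_M$ distribution, so the last term has mean absolute value at most $\sqrt M$. We claim that, uniformly in $Q\subset Q_1$,
\begin{equation}\label{l1}
\E\,\mathbf 1_{\Omega_0}\big|\log p_Q(\xi_Q)-\log q_Q\big|\le CR_N.
\end{equation}

As $G$ is one-to-one on $\cJ_0$, a change of variables gives
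\[
\E\,\mathbf 1_{\Omega_0}\frac{p_Q(\xi_Q)}{q_Q}\le\int_{\cJ_0^M}p_Q\big((m(x_i,a)+G(u_i))_i\big)\prod_i|G'(u_i)|\,du\le1.
\]
Hence the positive part of $\log(p_Q(\xi_Q)/q_Q)$ contributes at most $1$ to \eqref{l1}.

For the negative part, let $\mu_N=e^{-CR_N}$ be the eigenvalue bound in \eqref{ap1} and $\delta=\mu_N/N$. Restrict the integral \eqref{mix} to the matrices in \eqref{ap2} and to $(b,\gamma)$ within distance $\delta$ of $(a,\gamma_0)$. This set has measure at least $e^{-CR_N}$.

The derivative $G'$ is bounded away from zero near $\cJ_0$. So on $\Omega_0$, for large $N$, the sum in \eqref{mix} contains a term $u$ with
\[
|u_i-\eta(x_i)|\le C\delta,\qquad\big|\log|G'_\gamma(u_i)|-v_0(x_i)\big|\le C\delta,\qquad i=1,\dots,M.
\]
In the norm $\|z\|_\circ^2=z^\top(\Sigma_Q^\circ)^{-1}z$ we have $\|u-\eta_Q\|_\circ\le CN^{-1/2}$. The inequalities in \eqref{ap2} pass to submatrices, and therefore
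\begin{align*}
\log\phi_{\Sigma'_Q}(u)&\ge-\tfrac12\log\det(2\pi\Sigma_Q^\circ)-C-\tfrac12(1+C/N)\big(\|\eta_Q\|_\circ+CN^{-1/2}\big)^2\\
&\ge\log\phi_{\Sigma_Q^\circ}(\eta_Q)-C-C\|\eta_Q\|_\circ^2/N.
\end{align*}
It follows that on $\Omega_0$
\[
\log\frac{q_Q}{p_Q(\xi_Q)}\le CR_N+\frac CN\|\eta_Q\|_\circ^2+\log\frac{\phi_{\Sigma_Q}(\eta_Q)}{\phi_{\Sigma_Q^\circ}(\eta_Q)}.
\]

Passing to a marginal does not increase the divergence, so $\KL(\Sigma_Q,\Sigma_Q^\circ)\le CR_N$. The positive part of the last logarithm has mean at most $\KL(\Sigma_Q,\Sigma_Q^\circ)+1$. Applying $t\le2+2(t-1-\log t)$ to the eigenvalues of $(\Sigma_Q^\circ)^{-1}\Sigma_Q$ gives
\[
\E\|\eta_Q\|_\circ^2\le2M+4\KL(\Sigma_Q,\Sigma_Q^\circ)\le CN.
\]
This proves \eqref{l1}.

By \eqref{aep} and \eqref{l1}, a cell $Q\subset Q_1$ of level $k$ satisfies
\[
\E\,\mathbf 1_{\Omega_0}|T_Q-e_{N,Q}-[v_0]_Q|\le CR_N/M=C2^{nk}\eps_N.
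\]
There are at most $2^{nk}$ such cells. Bounding the maximum by the sum, we obtain $\E\,\mathbf 1_{\Omega_0}W_N(Q_1)\le C\eps_N\sum_k2^{-nk}\le C\eps_N$.
\end{proof}

It remains to show that the differences of the averages $[v]_Q$ determine $a$ in a stable way. We first show that a realization satisfies no accidental relation from a finite-dimensional family.

\begin{lemma}\label{generic}
Let $U\subset\R^p$ be open, $V$ an open interval and $Q$ a cell. Let a function $F(\tau,x,y)$ on $U\times Q\times V$ be continuous in $x$ and real-analytic in $y$, and let every $\partial_y^kF$, $k\ge0$, be of class $C^1$ in $(\tau,y)$. Then almost surely the following holds for all $\tau\in U$ simultaneously. If $\psi(Q)\subset V$ and $F(\tau,x,\psi(x))$ is constant along each row of $Q$, then $\partial_yF(\tau,x,y)=0$ on $Q\times V$.
\end{lemma}

\begin{proof}
Take distinct dyadic points $x_1,\dots,x_{p+2}\in Q$. Let $\mathcal Z$ be the set of $y\in V^{p+2}$ for which there is $(\tau,t)\in U\times\R$ such that, for every $i$, the function $F(\tau,x_i,\cdot)$ is non-constant and $F(\tau,x_i,y_i)=t$.

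Each $y_i$ is then a simple zero of $\partial_y^{k_i}(F(\tau,x_i,\cdot)-t)$ for some $k_i\ge0$. By the implicit function theorem, for fixed $(k_i)$ the triples $(\tau,t,y)$ with this last property form a $C^1$ manifold of dimension $p+1$. Its projection to $\R^{p+2}$ has Lebesgue measure zero. Hence $\mathcal Z$ is a null set.

By \eqref{ap1}, the vector $(\eta(x_i))$ has a density. So does $(\psi(x_i))$, because $G$ is analytic and non-constant. Thus almost surely $(\psi(x_i))\notin\mathcal Z$, for all choices of dyadic points at once. On this event let $\tau$ be as in the statement. Each row of $Q$ contains at most $p+1$ dyadic points $x$ at which $F(\tau,x,\cdot)$ is non-constant. The remaining dyadic points are dense in $Q$, and the claim follows by continuity in $x$.
\end{proof}

\begin{lemma}\label{stab}
Almost surely the following holds. Let $Q_1$ be a regular cell. Let $(b_N,\gamma_N,Q_0,\cJ_N)$, along a subsequence of $N$, be candidates of a fixed order $j$ with $Q_0\supset Q_1$, and let $v_N$ be the corresponding functions from Definition~{\rm\ref{est}}. If
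\begin{equation}\label{diff}
[v_N-v_0]_Q-[v_N-v_0]_{Q'}=O(\eps_N)
\end{equation}
for each fixed pair of aligned cells $Q,Q'\subset Q_1$, then $\|b_N-a\|=O(\eps_N)$.
\end{lemma}

\begin{proof}
\emph{Preliminaries.} Cover the set $\{(\gamma,u):G'_\gamma(u)\ne0\}$ by countably many open sets, each of which is mapped diffeomorphically onto a box by $(\gamma,u)\mapsto(\gamma,G_\gamma(u))$. On such a box the formula
\[
s(\gamma,G_\gamma(u))=\log|G'_\gamma(u)|
\]
defines an analytic function $s$, which we call a branch. Let $s_0(y)$ denote a branch evaluated at $\gamma=\gamma_0$. Then
\begin{equation}\label{conv}
s_0''\ \text{does not vanish identically on any interval.}
\end{equation}
Otherwise $G'=c_1e^{c_2G}$ with $c_1\ne0$ on an interval, and hence on $\R$. If $c_2=0$, then $G$ is affine. If $c_2\ne0$, then $e^{-c_2G}$ is a non-constant affine function that is positive on $\R$. Both cases are impossible.

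For a pair $(s,s_0)$ put $f(\gamma,y)=\partial_ys(\gamma,y)-s_0'(y)$ where this is defined. The ring of germs of real-analytic functions at a point is Noetherian, so the ideals generated by $f,\partial_yf,\dots,\partial_y^kf$ stabilize as $k$ grows. Every point of the domain of $f$ therefore lies in a rational box on which $f$ satisfies a linear equation
\begin{equation}\label{ode}
\partial_y^kf=\sum_{i<k}A_i(\gamma,y)\,\partial_y^if
\end{equation}
with $k\ge1$ and analytic coefficients. For each rational box that admits such an equation, fix one. Let $y_1$ be the midpoint of the side of the box in the variable $y$.

For $z\in\R^k$ let $g(\gamma,z,\cdot)$ be the function that vanishes at $y_1$ and whose derivative solves \eqref{ode} with initial data $z$ at $y_1$. It is analytic in all variables and linear in $z$, and $\partial_yg(\gamma,z,\cdot)\equiv0$ only for $z=0$. On the box,
\begin{equation}\label{lin}
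s(\gamma,y)-s_0(y)=g(\gamma,z(\gamma),y)+t(\gamma),
\end{equation}
where $z(\gamma)=(\partial_y^if(\gamma,y_1))_{i<k}$ and $t(\gamma)$ does not depend on $y$.

Put $\Delta(x,b)=m(x,a)-m(x,b)$ and
\begin{align*}
F_1(\gamma,b,x,y)&=s(\gamma,y+\Delta(x,b))-s_0(y),\\
F_2(\gamma,\beta,z,x,y)&=s_0'(y)\langle\beta,\nabla_bm(x,a)\rangle+g(\gamma,z,y).
\end{align*}
Consider these functions on all products of a rational box of parameters, a cell and a rational interval on which they are defined. This is a countable deterministic collection. Fix a realization for which the conclusion of Lemma~\ref{generic} holds for all its members.

We shall use one more observation. Suppose that continuous functions $f_N$ converge uniformly to $f_\infty$ on the closure of a cell, and that $[f_N]_Q-[f_N]_{Q'}\to0$ for all aligned subcells. Then $f_\infty$ has equal integrals in $t_1,\dots,t_n$ over aligned subcells. Shrinking them to points shows that $f_\infty$ is constant along rows.

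\emph{Consistency.} Suppose that the lemma fails, and let $x_0$ be the corner of $Q_1$. Along a subsequence,
\[
\|b_N-a\|/\eps_N\to\infty,\qquad b_N\to b_*,\qquad\gamma_N\to\gamma_*,\qquad u_N(x_0)\to u_*.
\]
Here $|G'_{\gamma_*}(u_*)|\ge1/j$. Take a branch $s$ around $(\gamma_*,u_*)$ and a branch $s_0$ around $(\gamma_0,\eta(x_0))$.

At grid points, $|u_N(x)-u_N(x_0)|$ is at most $j$ times the corresponding increment of $\xi-m(\cdot,b_N)$, and the functions $\xi-m(\cdot,b_N)$ are equicontinuous. So for a small cell $Q_2\subset Q_1$ with corner $x_0$ and all large $N$,
\[
v_N(x)-v_0(x)=F_1(\gamma_N,b_N,x,\psi(x)),\qquad x\in Q_2\cap P_N.
\]
By \eqref{diff} and the observation above, $F_1(\gamma_*,b_*,x,\psi(x))$ is constant along the rows of $Q_2$. Lemma~\ref{generic} gives
\begin{equation}\label{ident}
\partial_ys(\gamma_*,y+\Delta(x,b_*))=s_0'(y)
\end{equation}
for all $x\in Q_2$ and all $y$ near $\psi(x_0)$.

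If $\Delta(\cdot,b_*)$ were not constant on $Q_2$, it would take all values $t$ in an interval. Differentiating $\partial_ys(\gamma_*,y+t)=s_0'(y)$ in $t$ and in $y$ would give $s_0''=0$, contrary to \eqref{conv}. Hence $b_*=a$ by Assumption~\ref{a3}, and \eqref{ident} becomes $\partial_ys(\gamma_*,\cdot)=s_0'$.

\emph{Rate.} Take a box for \eqref{ode} that contains $(\gamma_*,\psi(x_0))$, and shrink $Q_2$ accordingly. Put $\rho_N=\|a-b_N\|+\|z(\gamma_N)\|$, so that $\eps_N/\rho_N\to0$. Along a further subsequence,
\[
(a-b_N)/\rho_N\to\beta,\qquad z(\gamma_N)/\rho_N\to z,\qquad\|\beta\|+\|z\|=1.
\]
By \eqref{lin},
\[
\frac{F_1(\gamma_N,b_N,x,y)-t(\gamma_N)}{\rho_N}
=\frac{s(\gamma_N,y+\Delta(x,b_N))-s(\gamma_N,y)}{\rho_N}+g\Big(\gamma_N,\frac{z(\gamma_N)}{\rho_N},y\Big).
\]
Since $b_N\to a$ and $\partial_ys(\gamma_*,\cdot)=s_0'$, the right-hand side converges to $F_2(\gamma_*,\beta,z,x,y)$, uniformly in $x$ and locally uniformly in $y$. Divide \eqref{diff} by $\rho_N$. The constants $t(\gamma_N)$ cancel, so $F_2(\gamma_*,\beta,z,x,\psi(x))$ is constant along the rows of $Q_2$. By Lemma~\ref{generic},
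\[
s_0''(y)\langle\beta,\nabla_bm(x,a)\rangle+\partial_yg(\gamma_*,z,y)=0
\]
identically in $x\in Q_2$ and $y$. By \eqref{conv}, the function $\langle\beta,\nabla_bm(\cdot,a)\rangle$ is constant on $Q_2$. Assumption~\ref{a3} gives $\beta=0$. Then $\partial_yg(\gamma_*,z,\cdot)\equiv0$, so $z=0$. This contradicts $\|\beta\|+\|z\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Almost surely $G'(\eta)\ne0$ at all dyadic points, so every cell contains a regular cell. On a regular cell the true parameters $(a,\gamma_0)$ form a candidate of some finite order that does not depend on $N$, and for this candidate $v=v_0$. Let $\delta>0$. By Theorem~\ref{th2} there is $j$ such that, for all large $N$, with probability at least $1-\delta$ such a candidate is accepted at order $j$. A candidate accepted at a smaller order is also accepted at order $j$. So on this event $\hat a_N$ comes from a candidate accepted at order $j$.

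There are finitely many cells of level at most $j$. Fix one of them, $Q_0$. It remains to show that the largest value of $\|b-a\|$ over the candidates with cell $Q_0$ accepted at order $j$ is $O_P(\eps_N)$. It is enough to do so on the event that a given cell $Q_1\subset Q_0$ is regular.

Fix $W>0$. If $W_N(Q_1)\le W\eps_N$, then by \eqref{acc} each of these candidates satisfies
\begin{equation}\label{fin}
\big|[v-v_0]_Q-[v-v_0]_{Q'}\big|\le(j+2W)8^{nk(Q)}\eps_N\qquad\text{for all aligned }Q,Q'\subset Q_1.
\end{equation}
Let $X_N$ be the maximum of $\|b-a\|$ over all candidates of order $j$ with cell $Q_0$ that satisfy \eqref{fin}, with $X_N=0$ if there are none. By Lemma~\ref{stab}, the sequence $X_N/\eps_N$ is almost surely bounded on the event that $Q_1$ is regular, and hence it is bounded in probability. By Theorem~\ref{th2}, the probability that $Q_1$ is regular and $W_N(Q_1)>W\eps_N$ is small for large $W$, uniformly in large $N$. The theorem follows.
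\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Let $x_1,\dots,x_N$ be the observation points, $\eta_i=\eta(x_i)$, and let $\Sigma$ be the covariance matrix of $(\eta_i)$. Put $g=1/G'$ and $V_i=h(x_i)g(\eta_i)$. The observations have a smooth positive density, and the score for $a$ is
\[
\sum_{i,j}V_i(\Sigma^{-1})_{ij}\eta_j-\sum_ih(x_i)g'(\eta_i).
\]
By Gaussian integration by parts, the Fisher information equals
\[
\mathcal I_N=\E\,V^\top\Sigma^{-1}V+\sum_ih^2(x_i)\,\E g'(\eta_i)^2.
\]
The second term is at most $CN$. We bound the first one.

Let $F_k$ be the spectral measure on $\R^d$ of $B^k$, so that $F_0=\delta_0$. For $k\ge1$ the function $B^k(t)$ is the mixture of $e^{-st}$ over the gamma law with shape $k\alpha$. The covariance $e^{-s\|x\|}$ has the spectral density $c_ds(s^2+\|\lambda\|^2)^{-(d+1)/2}$. Hence $F_k$ has a density $f_k$, and
\[
f_k(\lambda)\le Ck\|\lambda\|^{-d-1},\qquad f_1(\lambda)\ge c(1+\|\lambda\|)^{-d-1}.
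\]
We may assume that $h$ has compact support and write $h(x)=\int e^{i\langle\mu,x\rangle}\hat h(\mu)\,d\mu$ with rapidly decreasing $\hat h$. Splitting the convolution at $\|\mu\|=\|\lambda\|/2$ gives $(|\hat h|*F_k)(\lambda)\le C(1+k)f_1(\lambda)$ for all $k\ge0$. By the Cauchy--Schwarz inequality, for $z\in\R^N$,
\[
\sum_{i,j}z_iz_jh(x_i)h(x_j)B^k(\|x_i-x_j\|)
\le\|\hat h\|_{L_1}\int\Big|\sum_jz_je^{i\langle\lambda,x_j\rangle}\Big|^2(|\hat h|*F_k)(\lambda)\,d\lambda
\le C(1+k)z^\top\Sigma z.
\]
Let $g_k$ be the coefficients of $g$ in the orthonormal Hermite basis. Then $\E g(\eta_i)g(\eta_j)=\sum_kg_k^2B^k(\|x_i-x_j\|)$, and $\sum_k(1+k)g_k^2<\infty$ by the assumptions on $G$. Thus $\E VV^\top\le C\Sigma$ and $\mathcal I_N\le CN$.

The total variation distance between $P_a$ and $P_b$ is at most $|a-b|\sqrt{\mathcal I_N}/2$. For $b=a+2cN^{-1/2}$ with small $c$ it does not exceed $1/2$. The events $|\tilde a-a|<cN^{-1/2}$ and $|\tilde a-b|<cN^{-1/2}$ are disjoint, so the two error probabilities add up to at least $1/2$.
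\end{proof}

\section{Examples}\label{sec5}

For the usual parametric covariance models the logarithm in Theorem~\ref{th3} can be removed.

\begin{corollary}\label{cor}
Let $d=3$ and let Assumptions~{\rm\ref{a1}--\ref{a3}} hold. Suppose that $B$ is an unknown member of a given family $\{B_\vartheta\}$ of isotropic covariances indexed by an open subset of a Euclidean space. Let $B_\vartheta(t)$ be locally Lipschitz in $\vartheta$, uniformly in $t\in[0,1]$, and let $\Phi_\vartheta((\lambda,\infty))\ge e^{-C(\vartheta)\lambda}$ for large $\lambda$. Construct $\hat a_N$ with $\eps_N=N^{-1/2}$ and with $\Pi_N$ induced by a positive continuous density of $\vartheta$. Then $\|\hat a_N-a\|=O_P(N^{-1/2})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{ingham}, $\Sigma\ge c\,\Phi((AL,\infty))I\ge e^{-C\sqrt N}I$. Parameters within distance $N^{-2}e^{-C\sqrt N}$ of the true one give matrices within a factor $1+O(1/N)$ of $\Sigma$. So \eqref{ap1} and \eqref{ap2} hold with $\Sigma^\circ=\Sigma$ and $R_N=\sqrt N$. The proofs of Theorems~\ref{th2} and \ref{th3} use no other property of $\Pi_N$.
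\end{proof}

The corollary applies to the Cauchy family $(1+t^2)^{-\alpha/2}$, whose spectral densities decay exponentially, and to the family $(1+t)^{-\alpha}$. For the second family the rate matches the lower bound of Theorem~\ref{th4}.

Consider the model simulated in \cite{AOV}. There $d=3$, the field $\eta$ is a Cauchy field with $\alpha=2/3$, $G(u)=u^2-1$, and $h=1.2+0.2\sin(5\theta)\sin(5\varphi)$ in spherical coordinates. The error of the LSE is of order $r^{-2/3}$, and refining the grid on a given sphere does not make it vanish. The function $h$ is analytic and non-constant on every patch, so Assumption~\ref{a3} holds. For each fixed $r$ the coefficient can therefore be estimated with error $O_P(N^{-1/2})$ if the covariance is known to be of Cauchy type, and $O_P(N^{-1/2}\log N)$ if nothing is known about it. In this example
\[
v_0(x)=\log2+\tfrac12\log(1+\psi(x)),
\]
so the statistics $T_Q$ measure the error field itself, separately from the trend.

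The list in Assumption~\ref{a2} may also contain the lognormal family $\gamma_1+\gamma_2e^{\gamma_3u}$ and the Johnson family $\gamma_1+\gamma_2\sinh(\gamma_3u+\gamma_4)$. No moments of $\psi$ are required. A non-linear regression that satisfies Assumption~\ref{a3} on every spherical patch is $m(x,a)=e^{\langle a,x\rangle}$, $a\in\R^d$. It describes a peak of unknown direction and concentration.

\section{Directions for future research}\label{sec6}

For transformed Gaussian errors, the variance bound in Remark~\ref{neg} restricts linear methods only. One patch of one sphere determines the regression parameters at a nearly parametric rate, whatever the isotropic covariance.

Our estimator is a theoretical construction, and we have not studied it numerically. It involves high-dimensional integrals and uses the exact values of the field. For very smooth fields it will be sensitive to measurement errors. Practical versions, and the optimal rates in the presence of additive noise, are natural next problems.

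We do not know whether the logarithm for $d=3$ is necessary when the covariance is completely unknown. Theorem~\ref{th4} is a worst-case bound, and faster rates may be possible for particular $G$ and $B$. Limit distributions and confidence sets also remain open.

Finally, the proofs use congruent cells and countably many finite-dimensional families of transformations. Irregular designs, surfaces without symmetries and fully non-parametric $G$ would need further ideas.

\end{document}
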